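# A Nearly Linear Lower Bound for Black-Box Reductions of Variable Upper Bound Problems to Arbitrarily Directed Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jackson and Roundy minimize a separable convex objective over an arbitrarily directed tree of variable upper bound constraints, and propose their algorithm as a subroutine for general circuitless graphs. We bound what such a subroutine can accomplish when it is the only means of access to the objective. An algorithm that solves $q$ tree problems of its choice in each round needs $\Omega(N/\log^3(Nq))$ rounds on some graphs with $N$ nodes. This holds for randomized algorithms, for strictly convex and continuously differentiable costs, for constant accuracy, and on two-level graphs of treewidth $O(\log(Nq))$. For such costs the bound is close to best possible in two respects. Graphs of treewidth $O(\log N)$ can be solved exactly in $O(\log N)$ rounds with a suitable polynomial $q$. All graphs can be solved to relative accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ rounds with $q=N^9$, if computation between rounds is not charged.

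Keywords: isotonic regression, network optimization, lower bounds, oracle complexity, treewidth.

## 1. INTRODUCTION

Consider a circuitless directed graph $G$ with a set $V$ of $N$ nodes and a set $A(G)$ of arcs, and the problem

$$(P_G)\qquad \text{minimize}\ \sum_{n\in V}f_n(T_n)\quad\text{subject to}\quad T_m\ge T_n\ \ \forall\,(m,n)\in A(G),$$

where the costs $f_n$ are convex. Problems of this form include isotonic regression and the choice of nested reorder intervals in production planning. A *cluster* is a nonempty set $C\subseteq V$, and a *cluster minimization* is the computation of

$$T(C)=\arg\min_T\sum_{n\in C}f_n(T).\tag{1.1}$$

Several classical algorithms consult the costs only through (1.1). Pooling adjacent violators does so on chains (Ayer et al., 1955; Best, Chakravarti, and Ubhaya, 2000). The Tree Algorithm of Jackson and Roundy (1991) does so whenever $G$ is an *arbitrarily directed tree*, that is, a tree once arc directions are ignored. It uses at most $2N$ cluster minimizations. For general graphs the standard methods evaluate derivatives and compute minimum cuts (Maxwell and Muckstadt, 1985; Hochbaum and Queyranne, 2003).

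Jackson and Roundy's stated reason for studying trees is that general problems can be solved by way of tree problems. We ask how far this approach can be taken if the tree solver is a black box. One call returns up to $N$ real numbers, and may carry out a sequence of about $2N$ dependent minimizations. One might therefore hope that a few well-chosen trees would suffice. We prove three results, all for strictly convex, continuously differentiable costs that attain their minima.

1. If the costs are seen only through solutions of tree problems, and $q$ such problems are solved per round, then $\Omega(N/\log^3(Nq))$ rounds are necessary (Theorem 5.4). The trees need not be subgraphs of $G$. In particular, a sequential method needs $\Omega(N/\log^3N)$ tree problems.
2. The hard graphs have treewidth $O(\log(Nq))$, and this order cannot be lowered for large polynomial $q$. Graphs of treewidth $k$ can be solved exactly in $O(\log N)$ rounds of $2^{O(k)}N^{O(1)}$ cluster minimizations (Theorem 6.1).
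3. Every graph can be solved to relative accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ rounds of $N^9$ tree problems, with unrestricted computation between rounds (Theorem 6.5). For this $q$ and $N^{-O(1)}\le\epsilon\le1/5$, the lower bound is thus tight within a factor $O(\log^4N)$.

We know of no earlier lower bound on the number of tree problems. The closest result is the $\Omega(N/\log N)$ bound on rounds for submodular function minimization of Chakrabarty, Graur, Jiang, and Sidford (2022). We borrow from it, and from Karp, Upfal, and Wigderson (1988), the plan of a layered instance that must be uncovered in order. Passing bits through a network with geometrically scaled data goes back to Goldschlager, Shaw, and Staples (1982). The submodular bound does not apply here, because our constraints are public and only a separable objective is hidden. For hidden linear objectives, comparisons of subset sums are known to be very informative (Kane et al., 2017; Cohen-Addad et al., 2025).

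Two difficulties are specific to the present problem. First, with smooth costs every node of $C$ influences the exact real number $T(C)$, so it is hard to conceal anything. Second, a single tree problem is itself adaptive, and might pass through many layers at once.

Section 2 states the assumptions and two basic lemmas. Section 3 overcomes the first difficulty, and Section 4 builds the hard instances. Section 5 overcomes the second difficulty and proves the lower bound. Section 6 gives the upper bounds, and Section 7 concludes. A glossary follows the references.

## 2. ASSUMPTIONS

**ASSUMPTION 2.1:** Each $f_n:\mathbb R\to\mathbb R$ is strictly convex, is continuously differentiable, and has a minimizer.

These conditions imply those of Jackson and Roundy. They make $T(C)$ and the solution $T^*$ of $P_G$ unique. Let $\Delta=\max_nT(\{n\})-\min_nT(\{n\})$. An *$\epsilon$-solution* is a vector within $\epsilon\Delta$ of $T^*$ in every coordinate.

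A *tree problem* is specified by any family of disjoint clusters and any arbitrarily directed forest $F$ having these clusters as its nodes. It is the problem $P_F$ in which node $C$ has cost $\sum_{n\in C}f_n$. A cluster minimization is a tree problem with one node. We identify a set of nodes of $F$ with the union of its clusters.

**ASSUMPTION 2.2:** An algorithm knows $G$ and works in rounds. In each round it submits at most $q$ tree problems and receives their exact optimal solution vectors. It has no other access to the costs. It may randomize, and its own computation is unrestricted.

We use the following result, applied to each component of a forest.

**PROPOSITION 2.3** (Jackson and Roundy, 1991)**:** The Tree Algorithm solves any tree problem deterministically, and consults the costs only by evaluating $T(C)$ for at most $2N$ clusters.

The *weight* of node $n$ at threshold $t$ is $w_n(t)=-f_n'(t)$. The weight of a set is the sum over its members, and we use the same convention for other quantities indexed by nodes or arcs. Call $t$ *regular* if it differs from every $T(C)$. At a regular $t$, a cluster has positive weight if $T(C)>t$ and negative weight otherwise. We call the cluster *positive* or *negative* accordingly.

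A set $U$ is *closed* if $n\in U$ and $(m,n)\in A(G)$ imply $m\in U$. The *level set* at $t$ is the closed set $\{n;\ T_n^*>t\}$. The next lemma is standard (see Hochbaum and Queyranne, 2003). Both lemmas below also apply to tree problems.

**LEMMA 2.4:** Let $U$ be the level set at a regular $t$. For every closed $U'$,

$$U\setminus U'\text{ is empty or positive, and }U'\setminus U\text{ is empty or negative.}\tag{2.1}$$

Hence $U$ is the unique closed set of maximum weight. Moreover, each $T_n^*$ equals $T(C)$ for some cluster $C$.

**PROOF:** A small uniform decrease of $T^*$ on $U\setminus U'$ is feasible. Thus $\sum w_n(T^*_n)\ge0$ on this set, where $w_n(t)>w_n(T_n^*)$. A small uniform increase on $U'\setminus U$ is also feasible. Thus $\sum w_n(T^*_n)\le0$ on that set, where $w_n(t)\le w_n(T_n^*)$. Regularity now gives (2.1). Finally, the set $C$ of all nodes sharing one optimal value can be moved slightly in either direction, so that value is $T(C)$. □

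**LEMMA 2.5:** Let $t$ be regular for two families of costs, with level sets $U$ and $U'$. Suppose that every cluster positive for the first family is positive for the second. Then $U\subseteq U'$, and each connected component of $U'\setminus U$ is negative for the first family and positive for the second.

**PROOF:** By (2.1), a nonempty $U\setminus U'$ would be positive for the first family and negative for the second. If $Z$ is a component of $U'\setminus U$, then $U\cup Z$ and $U'\setminus Z$ are closed. Apply (2.1) to these two sets. □

## 3. HIDING KEYS IN CONVEX COSTS

In this section we construct costs that conceal a word of $L\ge2$ bits. The word changes $T(C)$ only when $C$ spells it out exactly.

A *gate* is a set of $2L^2+1$ nodes. One node is its *head* and the others are its *inputs*. Each input is an assertion about a word $y\in\{0,1\}^L$. There is a *literal* node "$y_p=\beta$" for each position $p$ and bit $\beta$. There is a *pair* node "$y_p=\beta$ and $y_{p'}=\beta'$" for all $p<p'$ and bits $\beta,\beta'$. Let $K(y)$ consist of the head and the inputs that are true of $y$. All sets $K(y)$ have the same size $\kappa$.

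The first lemma uses the encoding of exact covers by subset sums (Karp, 1972).

**LEMMA 3.1:** There are integers $b_n$, positive at the head and negative at the inputs, such that a nonempty subset $S$ of the gate has $b(S)=0$ if and only if $S=K(y)$ for some $y$.

**PROOF:** Create an item $p$ for each position, and an item $(p,\beta,p')$ for each bit $\beta$ and all $p\ne p'$. The literal "$y_p=\beta$" covers item $p$ and all items $(p,1-\beta,p')$. The pair node "$y_p=\beta$ and $y_{p'}=\beta'$" covers $(p,\beta,p')$ and $(p',\beta',p)$.

Give the items distinct powers of 4 as values. At the head let $b_n$ be the total value of all items. At an input let $-b_n$ be the value of the items it covers.

Each item is covered by at most three inputs. Hence a nonempty $S$ has $b(S)=0$ exactly when it contains the head and its inputs cover every item once. The items $p$ force one literal per position, and so define a word $y$. The items left uncovered are the $(p,y_p,p')$. These force exactly the pair nodes that are true of $y$. □

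A gate may hold a *key* $x\in\{0,1\}^L$. We write $x=\circ$ if it holds none, and regard $S=K(\circ)$ as false for every $S$.

**LEMMA 3.2:** There are a number $R>1$ and decreasing piecewise linear bijections $\varphi_n^x:\mathbb R\to\mathbb R$, one for each node $n$ of the gate and each $x\in\{0,1\}^L\cup\{\circ\}$, with the following properties. For nonempty $S$, let $z^x(S)$ be the zero of $\varphi^x_S=\sum_{n\in S}\varphi^x_n$.

(a) $\varphi_n^x(\tau)=\varphi_n^\circ(\tau)$ whenever $|\tau|\ge R$.

(b) If $S\ne K(x)$, then $\varphi_S^x$ and $\varphi_S^\circ$ coincide on a neighborhood of $z^\circ(S)$.

(c) $|z^x(S)|\ge3$, and $z^x(S)>0$ if and only if $b(S)>0$ or $S=K(x)$.

**PROOF:** We first treat the sets $K(y)$. Let

$$v(y)=-3-\sum_{p=1}^L2^{p-1}y_p,\qquad E=2^L+5,\qquad D_x(y)=1+4E\operatorname{dist}(x,y),$$

where $x$ is a word and dist is Hamming distance. The $v(y)$ are distinct integers in $[3-E,-3]$. There are strictly decreasing affine functions $u_n^x(s)=a_n-c_ns$ with

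$$\sum_{n\in K(y)}u_n^x(s)=D_x(y)\,(v(y)-s)+E\qquad\text{for all }y.\tag{3.1}$$

Indeed, take $c_n=1/\kappa+4E$ at the literals that are false of $x$, and $c_n=1/\kappa$ elsewhere. The constant term $D_x(y)v(y)+E$ is a polynomial of degree at most two in the bits of $y$. Its coefficients can be assigned, as the $a_n$, to the head and to the inputs that assert only ones.

For $y\ne x$ the zero of (3.1) is close to $v(y)$. We remove the discrepancy by a change of variable. Define

$$s_x(\tau)=v(y)+\frac{E+\tau-v(y)}{D_x(y)}\qquad\text{for }|\tau-v(y)|\le\tfrac14,\ \ y\ne x.$$

Since $D_x(y)\ge1+4E$, the piece belonging to $y$ has its image in $(v(y),v(y)+\frac14]$. The pieces therefore extend to an increasing piecewise linear bijection of $\mathbb R$ with $s_x(\tau)=\tau$ for $\tau\ge0$.

Put $\psi_n^x(\tau)=u_n^x(s_x(\tau))$. For $y\ne x$, substitution in (3.1) gives

$$\sum_{n\in K(y)}\psi_n^x(\tau)=v(y)-\tau\qquad\text{for }|\tau-v(y)|\le\tfrac14.\tag{3.2}$$

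The sum over $K(x)$ vanishes at $v(x)+E\in[3,E-3]$. For $x=\circ$, choose affine functions $\psi_n^\circ$ of slope $-1/\kappa$ that satisfy (3.2) for all $y$.

We now push the zeros of all other sets away. Let $R=E+1$. Let $A$ exceed every $|\psi_n^x(\tau)|$ with $|\tau|\le E$, and let $B>(2L^2+1)AR$. Define

$$\varphi_n^x(\tau)=\begin{cases}Bb_n+\psi_n^x(\tau)&\text{if }|\tau|\le E,\\ Bb_n-A\tau&\text{if }|\tau|\ge R,\end{cases}$$

and interpolate linearly in between. These functions are strictly decreasing and satisfy (a).

If $b(S)\ne0$, then $\varphi_S^x$ has the sign of $b(S)$ throughout $[-R,R]$. Its zero lies outside that interval, so (b) and (c) follow. If $b(S)=0$, then $S=K(y)$ by Lemma 3.1, and (b) and (c) were established above. □

Table 1 illustrates the construction. Only the zero belonging to the key has moved.

| $y$ | Zero without a key | $D_x(y)$ | Zero of (3.1) | $z^x(K(y))$ |
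|---|---|---|---|---|
| 00 | $-3$ | 37 | $-3+9/37$ | $-3$ |
| 10 | $-4$ | 1 | $5$ | $5$ |
| 01 | $-5$ | 73 | $-5+9/73$ | $-5$ |
| 11 | $-6$ | 37 | $-6+9/37$ | $-6$ |

Table 1. A Gate with $L=2$, $E=9$, and Key $x=10$.

We next combine many gates. Let $V$ be partitioned into $V_1,V_2,\dots$, each of which is a gate or a gate reduced to its head. An *assignment* $\alpha$ gives keys to some of the full gates, and $\circ$ also denotes the assignment with no keys. The *first gate* of a cluster $C$ is the least $g$ with $C\cap V_g\ne\emptyset$. We say that $C$ *presents* $y$ to $g$ if $g$ is its first gate and $C\cap V_g=K(y)$. A cluster presents at most one word.

**PROPOSITION 3.3:** For every assignment $\alpha$ there are costs satisfying Assumption 2.1 whose cluster minimizers $T^\alpha(C)$ have the following properties. Let $g$ be the first gate of $C$.

(a) $T^\alpha(C)=T^\circ(C)$ unless $C$ presents the key $\alpha_g$. If it does, then $T^\alpha(C)>0>T^\circ(C)$, and $T^\alpha(C)$ does not depend on the keys of the other gates.

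(b) $T^\alpha(C)>0$ if and only if $b(C\cap V_g)>0$ or $C$ presents $\alpha_g$.

(c) $1\le|T^\alpha(C)|\le2$.

**PROOF:** For a small $\theta>0$, give each node $n\in V_g$ the weight

$$w_n(t)=\theta^g\,\varphi_n^{\alpha_g}(R^gt).$$

Fix a cluster $C$ with first gate $g$, and let $S=C\cap V_g$. By Lemma 3.2(b), there is a compact interval around $R^{-g}z^\circ(S)$ on which the functions $\varphi_S^x(R^gt)$ with $S\ne K(x)$ all coincide. If $S=K(x)$ for some $x$, choose a second compact interval around $R^{-g}z^x(S)$. By Lemma 3.2(c), both intervals can be chosen inside $\{|t|>R^{-g}\}$. There, by Lemma 3.2(a), the weights in all later gates are independent of the assignment.

As $\theta\to0$, the weight of $C$ divided by $\theta^g$ tends to $\varphi_S^{\alpha_g}(R^gt)$. So for small $\theta$ the weight of $C$ changes sign in the second interval if $C$ presents $\alpha_g$, and in the first interval otherwise. Within either case, the weight of $C$ on the relevant interval is the same function for all assignments. There are finitely many clusters and assignments, so one $\theta$ serves for all. This proves (a) and (b).

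The values $T^\alpha(C)$ form a finite set that excludes zero. Composing all weights with one increasing piecewise linear bijection that fixes zero therefore achieves (c). Finally, let $f_n$ be an antiderivative of $-w_n$. □

## 4. THE HARD INSTANCES

We now connect gates so that the solution at each stage spells out the key to the next. Given $N$ and $q$, let

$$L=\lceil22\log_2(Nq)\rceil,\qquad d=\lfloor N/(5L^3)\rfloor,\tag{4.1}$$

and suppose that $d\ge1$.

The graph $G$ has stages $0,\dots,d$. Stage 0 consists of $L$ lone heads, labelled $(0,p,0)$ for $p=1,\dots,L$. Stage $i\ge1$ consists of $2L$ full gates, labelled $(i,p,\beta)$. This uses $L+2Ld(2L^2+1)\le N$ nodes. The remaining nodes are isolated lone heads. Number the gates stage by stage, with the isolated heads last.

Each input in stage $i$ has an arc to its own head. If it asserts $y_p=1-\beta$, it also has an arc to head $(i-1,p,\beta)$, provided that head exists. There are no other arcs.

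Thus all arcs run from inputs to heads, and each input has at most three arcs. For each input, form a bag containing it and all heads of its own and the preceding stage. Listed stage by stage, these bags show that $G$ has treewidth at most $4L$.

Let $x^0$ be the zero word, and let $x^1,\dots,x^d$ be independent uniformly random words. The assignment $\sigma$ gives gate $(i,p,\beta)$ the key $x^{i-1}$ if $x^i_p=\beta$, and no key otherwise. The costs are those of Proposition 3.3. Let $\sigma^i$ be $\sigma$ with all keys after stage $i$ removed. It is determined by $x^1,\dots,x^i$.

**LEMMA 4.1:** Under $\sigma$, head $(i,p,\beta)$ has a positive optimal value if and only if $x_p^i=\beta$. Consequently any $\frac15$-solution determines $x^d$.

**PROOF:** Let $U$ be the level set at $t=0$. We use (2.1) and Proposition 3.3(b) throughout. Each input is negative, so it lies in $U$ exactly when it has an arc to a head in $U$.

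If a head of stage 0 were outside $U$, then adding it and its missing predecessors would add a positive cluster. This proves the claim for $i=0$.

Assume the claim for stage $i-1$, and let $g$ be a gate of stage $i$. Let $K$ be its subset $K(x^{i-1})$. The inputs of $g$ that have an arc to a head of stage $i-1$ in $U$ are exactly those outside $K$.

If the head of $g$ is in $U$, then $K\subseteq U$ and $U\setminus K$ is closed. Hence $K$ is positive, and $g$ holds a key.

If the head is not in $U$, let $Z$ consist of the head and its predecessors outside $U$. Then $U\cup Z$ is closed, so $Z$ is negative. Now $Z$ consists of $K$ and some inputs of stage $i+1$, so it presents $x^{i-1}$ to $g$. Hence $g$ holds no key. This completes the induction.

Lemma 2.4 and Proposition 3.3(c) give $|T_n^*|\ge1$ and $\Delta\le4$. A $\frac15$-solution therefore has the same signs as $T^*$. □

## 5. VALIDITY OF THE LOWER BOUND

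Section 5.1 shows that one tree problem is unlikely to see more than two stages beyond those already known. Section 5.2 derives the bound on rounds.

### 5.1 What One Tree Problem Reveals

Fix a stage $i$ with $0\le i\le d-2$, the words $x^1,\dots,x^i$, and a tree problem $F$. Probabilities refer to the remaining words.

For a tree problem $F'$ and an assignment $\alpha$, let $W(F',\alpha)$ be the set of words presented by the clusters that the Tree Algorithm evaluates. Then $|W(F',\alpha)|\le2N$. Propositions 2.3 and 3.3(a) give the following principle:

$$\text{if adding one key }x\text{ to }\alpha\text{ changes the solution of }F',\text{ then }x\in W(F',\alpha).\tag{5.1}$$

Indeed, the algorithm would otherwise receive the same answers in both runs.

Let $\mathcal F$ be the family of trees obtained from $F$ by three operations: deleting one of its level sets under $\sigma^i$, deleting at most 16 arcs, and keeping one component.

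Call a set $H$ of gates of stage $i+2$ *small* if $|H|\le L/16$. Let $\alpha_H$ be $\sigma^{i+1}$ with the key $x^{i+1}$ added at each gate of $H$. We call the words *typical* if

(i) $x^{i+1}\notin W(F',\sigma^i)$ for every $F'\in\mathcal F$; and

(ii) none of $x^{i+2},\dots,x^d$ lies in $W(F,\alpha_H)$ for any small $H$.

**LEMMA 5.1:** The words fail to be typical with probability at most $4N^{19}2^{-L}+2N^22^{-L/2}$.

**PROOF:** We have $|\mathcal F|\le(N+1)\cdot N^{16}\cdot N$, and the sets in (i) do not depend on $x^{i+1}$. This gives the first term. There are at most $(32e)^{L/16}\le2^{L/2}$ small sets among the $2L$ gates of a stage. The sets in (ii) do not depend on $x^{i+2},\dots,x^d$. This gives the second term. □

Suppose that the words are typical, and fix a threshold $t$ that is regular for all assignments. Starting from $\alpha_0=\sigma^i$, add the remaining keys of $\sigma$ one at a time, in the order of their gates $g_1<g_2<\cdots$. Call the resulting assignments $\alpha_1,\alpha_2,\dots$. Each stage holds $L$ keys, so $\alpha_L=\sigma^{i+1}$ and $\alpha_{2L}=\sigma^{i+2}$.

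Let $U_j$ be the level set of $F$ at $t$ under $\alpha_j$. Adding a key lowers no cluster minimizer, so Lemma 2.5 gives $U_{j-1}\subseteq U_j$. Put $Z_j=U_j\setminus U_{j-1}$, and call $j$ *active* if $Z_j\ne\emptyset$.

By the same lemma, each component of $Z_j$ changes sign at step $j$. It therefore presents the key to $g_j$, and in particular contains the head of $g_j$. Only one component can contain that head. Hence the nonempty $Z_j$ are disjoint *subtrees* of $F$, and the first gate of $Z_j$ is $g_j$.

The next lemma shows that a subtree can find an unknown key only with the help of many earlier subtrees.

**LEMMA 5.2:** If $L<j\le2L$ and $j$ is active, then at least 17 arcs of $F$ join $Z_j$ to $Z_1\cup\dots\cup Z_{j-1}$.

**PROOF:** Suppose that there are at most 16 such arcs. Delete them and the nodes of $U_0$, and let $F'\in\mathcal F$ be the component containing $Z_j$. Since $F$ is a forest and $Z_j$ is connected, each of these arcs has only its end in $Z_j$ inside $F'$.

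We first show that the level set of $F'$ under $\alpha_0$ is empty. Let $Y$ be closed in $F'$, and let $(m,n)$ be an arc of $F$ with $n\in Y$. There are three possibilities: $m\in Y$; or $m\in U_0$; or the arc was deleted, in which case $n\in Z_j$ and $m\in U_{j-1}$. It follows that

$$U_{j-1}\cup Y\qquad\text{and}\qquad U_0\cup(Y\cap U_{j-1})$$

are closed in $F$. By (2.1), $Y\setminus U_{j-1}$ is empty or negative under $\alpha_{j-1}$, and hence under $\alpha_0$. Again by (2.1), $Y\cap U_{j-1}$ is empty or negative under $\alpha_0$. Thus no closed set of $F'$ is positive under $\alpha_0$.

Now add to $\alpha_0$ only the key $x^{i+1}$ at $g_j$. The set $Z_j$ is closed in $F'$, because every arc of $F$ entering it comes from $U_{j-1}$. It is positive under $\alpha_j$, and by Proposition 3.3(a) its minimizer is the same under the new assignment. So the level set of $F'$ is no longer empty. By (5.1), $x^{i+1}\in W(F',\sigma^i)$, contrary to (i). □

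**PROPOSITION 5.3:** If the words are typical, then $F$ has the same solution under $\sigma$ and under $\sigma^{i+2}$.

**PROOF:** Let $H=\{g_j;\ L<j\le2L,\ j\text{ active}\}$. Contracting the nonempty subtrees among $Z_1,\dots,Z_{2L}$ leaves a forest, so at most $L+|H|$ arcs run between them. Lemma 5.2 gives $17|H|\le L+|H|$. Thus $H$ is small.

Let $U_H$ be the level set of $F$ under $\alpha_H$. We claim that $U_H=U_{2L}$. Lemma 2.5 gives $U_L\subseteq U_H\subseteq U_{2L}$. If the claim fails, take the least $j$ for which $Z=U_j\setminus U_H$ is nonempty. Then $L<j\le2L$ and $Z\subseteq Z_j$, so $g_j\in H$.

By (2.1), $Z$ is positive under $\alpha_j$ and negative under $\alpha_H$. Its first gate therefore holds a key in $\alpha_j$ but not in $\alpha_H$, and so precedes $g_j$. But $Z_j$ meets no gate before $g_j$. This contradiction proves the claim.

Suppose now that some $j>2L$ is active, and take the least one. Then $U_{j-1}=U_H$, so $U_H\cup Z_j$ is closed. Add the key of $g_j$ to $\alpha_H$. By Proposition 3.3(a), $Z_j$ is then positive, and so $U_H$ is no longer the level set. By (5.1), this key lies in $W(F,\alpha_H)$. It is one of $x^{i+2},\dots,x^{d-1}$, contrary to (ii).

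Hence the level sets at $t$ under $\sigma$ and $\sigma^{i+2}$ agree. Typicality does not depend on $t$, so they agree for all but finitely many thresholds. The two solutions are therefore equal. □

### 5.2 The Number of Rounds

**THEOREM 5.4:** Let $L$ and $d\ge1$ be given by (4.1). There is a two-level graph with $N$ nodes and treewidth at most $4L$, and a distribution over costs satisfying Assumption 2.1, with the following property. Every algorithm that satisfies Assumption 2.2 and uses fewer than $d/2$ rounds returns a $\frac15$-solution with probability at most $1/N$.

**PROOF:** Use the instances of Section 4, and fix the random choices of an algorithm that uses $r<d/2$ rounds.

Consider a simulated run in which round $j$ is answered according to $\sigma^{2j}$. (If the algorithm cannot proceed on these answers, let it stop with an arbitrary output.) The problems it submits in round $j$ depend only on $x^1,\dots,x^{2j-2}$. Apply Lemma 5.1 and Proposition 5.3 with $i=2j-2$. The probability that any simulated answer differs from the answer under $\sigma$ is at most

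$$rq\left(4N^{19}2^{-L}+2N^22^{-L/2}\right)\le4N^{-2}+2N^{-8}.$$

If no answer differs, the real and simulated runs coincide. The simulated output is independent of $x^d$, since $2r<d$. By Lemma 4.1, it is a $\frac15$-solution with probability at most $2^{-L}\le N^{-22}$. Since $N\ge5L^3$, the three terms total less than $1/N$. □

## 6. TIGHTNESS OF THE LOWER BOUND

Section 6.1 shows that logarithmic treewidth is needed in Theorem 5.4. Section 6.2 shows that its nearly linear number of rounds cannot be raised by more than logarithmic factors when $q\ge N^9$ is polynomial.

### 6.1 Graphs of Small Treewidth

**THEOREM 6.1:** Under Assumption 2.1, if $G$ has treewidth $k$, then $P_G$ can be solved exactly in $O(\log N)$ rounds of $2^{O(k)}N^{O(1)}$ cluster minimizations.

**PROOF:** Bodlaender (1989) showed that such a graph has a rooted binary tree decomposition of depth $O(\log N)$ and width at most $3k+2$. For a bag $a$, let $V_a$ be the union of the bags at or below it. Let $I_a$ be its intersection with its parent, taken to be empty at the root.

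For $S\subseteq I_a$, consider the sets that are closed in the subgraph induced by $V_a$ and meet $I_a$ in $S$. If there are any, let $U_a(S,t)$ be one of maximum weight at the regular threshold $t$. This family contains the unions and intersections of its members, so $U_a(S,t)$ satisfies (2.1) against every member. It is therefore unique, and it shrinks as $t$ grows, as in Lemma 2.5. In particular it changes at most $N$ times.

Suppose that these functions of $t$ are known for the children $c$ of $a$. Their change points cut the line into $2^{O(k)}N$ intervals. On each interval, every closed subset $S'$ of the bag $a$ gives a candidate

$$S'\cup\bigcup_cU_c(S'\cap I_c,t),$$

provided its terms exist. The set $U_a(S,t)$ is the heaviest candidate with $S'\cap I_a=S$.

In one round, compute $T(U\setminus U')$ for every nonempty difference of two candidates from the same interval. For each regular $t$, these values identify the candidate that satisfies (2.1) against its competitors, and this is the heaviest. All bags of one height can be treated in the same round. At the root we obtain every level set, and hence $T^*$. □

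**COROLLARY 6.2:** Under Assumptions 2.1 and 2.2, the graphs of treewidth at most $k(N)$ can be solved in $(\log N)^{O(1)}$ rounds with some polynomial $q$ if and only if $k(N)=O(\log N)$.

**PROOF:** Sufficiency follows from Theorem 6.1. If $k(N)/\log N$ is unbounded, then for every polynomial $q$ we have $k(N)\ge4L$ for infinitely many $N$. Theorem 5.4 then gives $\Omega(N/\log^3N)$ rounds. □

### 6.2 General Graphs

We first compute the level set $U^*$ at one threshold $t$. We may assume that $t$ is regular, since a slight increase changes neither $U^*$ nor any comparison $T(C)>t$. Write $w$ for the unknown weight vector at $t$. The method combines the contraction of arcs that carry large flows (Orlin, 1993) with a weighted pool of guesses that is replenished at every step (Herbster and Warmuth, 1998).

The algorithm maintains a set of nodes known to be inside $U^*$ and a set known to be outside. It always propagates these decisions along the constraints. The undecided nodes are partitioned into *blocks*, each known to lie wholly inside or wholly outside $U^*$. Initially the blocks are singletons. Deleting the decided nodes and contracting the blocks gives a *reduced graph*. Its closed set of maximum weight is the undecided part of $U^*$.

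We need linear programming duality in the following form. Given weights $\mu$ on any directed graph and arc values $\xi$, define the residuals

$$\rho_v=\mu_v+\xi(\text{arcs leaving }v)-\xi(\text{arcs entering }v).$$

If $U$ is closed and $\partial U$ is the set of arcs leaving it, then

$$\mu(U)=\rho(U)-\xi(\partial U).\tag{6.1}$$

The maximum weight $\mu^*$ of a closed set equals $\min_{\xi\ge0}\sum_v\rho_v^+$. For an optimal $\xi$ and any closed $U$ we thus have

$$\mu^*-\mu(U)=\xi(\partial U)+\sum_{v\notin U}\rho_v^++\sum_{v\in U}\rho_v^-.\tag{6.2}$$

A *proposal* consists of a closed set $\hat U$ of the reduced graph and a spanning forest $F$ of that graph with no arc between $\hat U$ and its complement. For a weight vector $h$, define

$$\operatorname{gap}(h)=\max\{h(U);\ U\text{ closed in }F\}-h(\hat U)\ \ge0.$$

**LEMMA 6.3:** Given a proposal, two rounds of at most $2N$ tree problems allow us to merge and decide blocks so that every remaining block $C$ has $|w(C)|\le2N\operatorname{gap}(w)$.

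**PROOF:** Work in the reduced graph. Call a set $U$ a *rival* if it is closed in $F$, it contains or is contained in $\hat U$, and $w(U)\ge w(\hat U)$. The set $\hat U$ is a rival, and by (2.1) so are $U^*\cap\hat U$ and $U^*\cup\hat U$. The following two steps are therefore valid.

- Merge the ends of an arc of $F$ if no rival separates them.
- Decide a block as in $\hat U$ if no rival differs from $\hat U$ at that block.

Each of these fewer than $2N$ tests concerns the heaviest closed set $U$ of $F$ that contains certain blocks and omits certain others. Propagate these requirements along $F$. If they conflict, there is no such rival. Otherwise one tree problem on the free blocks finds $U$. Since $U$ and $\hat U$ are nested, one cluster minimization on their difference compares their weights.

Apply (6.2) to $F$ and $w$. Its left side is at most $\operatorname{gap}(w)$ for every rival. So every arc with $\xi_e>\operatorname{gap}(w)$ is merged, and every block with $|\rho_v|>\operatorname{gap}(w)$ is decided. The weight of a remaining block is a signed sum of the residuals inside it and the arc values on its boundary. There are at most $2N$ terms, each at most $\operatorname{gap}(w)$ in absolute value. □

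Let $\eta=N^{-6}$ and $\delta=N^{-7}$. A *guess* is a vector $h\in[-1,1]^V$ whose entries are multiples of $\delta$. A cluster $C$ *contradicts* $h$ if $|h(C)|>\eta$ and $h(C)$ and $w(C)$ have opposite signs. A proposal *serves* $h$ if $\operatorname{gap}(h)\le12N\eta$.

**LEMMA 6.4:** Given a probability distribution $\pi$ on guesses, we can choose a proposal and at most $1/(2\delta)$ unions of blocks with the following property. Whatever $w$ may be, guesses of total probability at least $1/3$ are either contradicted by a chosen cluster or served by the proposal.

**PROOF:** Start with the measure $\nu=\pi$. Suppose that some union of blocks $C$ has

$$\nu\{h(C)>\eta\}\ge\delta\quad\text{and}\quad\nu\{h(C)<-\eta\}\ge\delta.\tag{6.3}$$

Choose $C$, and remove mass $\delta$ from $\nu$ on each of these two sets. Repeat while possible. There are at most $1/(2\delta)$ steps. Whatever $w$ may be, at least half of the removed mass lies on contradicted guesses.

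Let $\mu=\int h\,d\nu$ for the final $\nu$. Let $\hat U$ be a closed set of maximum $\mu$-weight in the reduced graph. Take an optimal $\xi$ with as few nonzero values $\xi_e$ and $\rho_v$ as possible, and let $F$ be the spanning subgraph formed by its support. By (6.2), no arc of $F$ joins $\hat U$ to its complement.

The graph $F$ contains no undirected cycle, and no path joining two blocks with nonzero residuals. Otherwise we could shift flow along the cycle or path until a nonzero quantity first vanished, while keeping the right side of (6.2) zero at $\hat U$. So $F$ is a forest, and each component has a root away from which $\rho=0$. Our proposal is $(\hat U,F)$.

For any $h$ there are unique arc values $\xi(h)$ on $F$, possibly negative, whose residuals $\rho(h)$ vanish away from the roots. By (6.1),

$$\operatorname{gap}(h)\le\sum_e\xi_e(h)^-+\sum_{\text{roots }v\in\hat U}\rho_v(h)^-+\sum_{\text{roots }v\notin\hat U}\rho_v(h)^+.$$

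There are at most $N$ terms. Each has the form $\ell(h)^-$, where $\ell(h)=\pm h(C)$ for a union of blocks $C$, and $\ell(\mu)\ge0$.

Since (6.3) fails for $C$, one of $\int\ell^+d\nu$ and $\int\ell^-d\nu$ is at most $\eta+\delta N=2\eta$. Since $\ell(\mu)\ge0$, the second integral is no larger than the first. Thus $\int\operatorname{gap}\,d\nu\le2N\eta$, and the unserved guesses have $\nu$-mass at most $1/6$.

If $\nu$ has total mass $\lambda$, then the contradicted or served guesses have probability at least $(1-\lambda)/2+\lambda-1/6\ge1/3$. □

**THEOREM 6.5:** Under Assumptions 2.1 and 2.2, for every circuitless $G$ and $0<\epsilon<1$, a deterministic algorithm finds an $\epsilon$-solution in $O(N\log(N/\epsilon))$ rounds with $q=N^9$.

**PROOF:** We may assume $N\ge4$. We first find $U^*$ in $O(N\log N)$ rounds of at most $N^7$ tree problems.

Let $\pi_0$ give each guess with $k$ nonzero entries a probability proportional to $N^{-9k}$. The normalizing constant is $(1+2N^{-2})^N<3$. Begin with $\pi=\pi_0$, and repeat the following steps until no blocks remain.

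1. Choose clusters and a proposal by Lemma 6.4, and compute $T(C)$ for the chosen clusters.
2. Apply Lemma 6.3 to the proposal.
3. Set the probabilities of contradicted and served guesses to zero, and multiply the others by $5/4$. Restore total mass one by adding a multiple of $\pi_0$.

By Lemma 6.4, the multiple added in step 3 is at least $1-\frac54\cdot\frac23=\frac16$. So $\pi\ge\pi_0/6$ at the start of every iteration.

For the analysis, divide the iterations into epochs. At the start of an epoch let $M$ be the largest absolute weight of a block. Call a block $C$ *heavy* if $|w(C)|\ge\delta M$, and let $k\ge1$ be the number of heavy blocks.

Define a guess $h^*$ as follows. At one node of each block $C$ put $w(C)/M$, rounded toward zero to a multiple of $\delta$. Put zero elsewhere. Then $h^*$ has $k$ nonzero entries, and

$$|h^*(C)-w(C)/M|\le N\delta=\eta$$

for every union $C$ of present or later blocks. In particular $h^*$ is never contradicted from this point on.

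The probability of $h^*$ starts at no less than $N^{-9k}/18$. It grows by a factor of at least $5/4$ in each iteration until $h^*$ is served. So $h^*$ is served within $O(k\log N)$ iterations, and we end the epoch there. In that iteration $\operatorname{gap}(w)\le(12N+2)\eta M$. By Lemma 6.3, every remaining block has absolute weight at most $28N^{-4}M\le M/N$.

A block that is heavy in one epoch therefore no longer exists eight epochs later. All blocks that ever occur form a laminar family, which has fewer than $2N$ members. Hence the values of $k$ over all epochs sum to at most $16N$. There are $O(N\log N)$ iterations, each of at most three rounds.

Finally, one round finds the values $T(\{n\})$. By Lemma 2.4, every $T_n^*$ lies in the interval of length $\Delta$ that they span. Divide the current interval of each node into $N$ equal parts, and compute the level sets at all dividing points in parallel. There are at most $N^2$ such points. Each pass shortens every interval by a factor $N$, so $\lceil\log(1/\epsilon)/\log N\rceil$ passes suffice. □

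## 7. CONCLUSIONS

When a tree solver is the only means of access to the costs, general circuitless graphs require nearly linearly many rounds of calls, even with polynomially many calls in each round. With polynomially many calls, a polylogarithmic number of rounds is possible up to treewidth $O(\log N)$ and no further. For approximate solutions and $q=N^9$, the lower bound is matched within logarithmic factors.

The lower bound concerns general smooth convex costs in the model of Assumption 2.2. It does not apply to algorithms that evaluate derivatives, or to costs known to be quadratic or of EOQ type. The matching upper bound uses exponential computation between rounds. We leave open whether $N(\log N)^{O(1)}$ rounds suffice for exact solutions, and whether they suffice with one tree problem per round.

## GLOSSARY

| Section | Symbol | Meaning |
|---|---|---|
| 1 | $T(C)$ | Minimizer of the total cost of cluster $C$ |
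| 2 | $q$ | Number of tree problems allowed per round |
| 2 | $\Delta$ | Spread of the single-node minimizers |
| 2 | $w_n(t)$ | Weight $-f_n'(t)$ |
| 3 | $L$ | Length of a word |
| 3 | $K(y)$ | Head of a gate, with the inputs true of $y$ |
| 3 | $\alpha$ | Assignment of keys to gates |
| 4 | $d$ | Number of stages after stage 0 |
| 4 | $\sigma$, $\sigma^i$ | Hard assignment, and its restriction to stages up to $i$ |
| 5 | $W(F,\alpha)$ | Words presented while the Tree Algorithm solves $F$ |
| 5 | $Z_j$ | Growth of the level set when the $j$-th key is added |
| 6 | $\operatorname{gap}(h)$ | Weight by which the best closed set of $F$ exceeds $\hat U$ |
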